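# $\Sigma_2^p$ Oracles Are Necessary and Sufficient for Learning DNF Formulas, Automata and Grammars with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational cost of exact learning when all of Angluin's queries are available: membership, equivalence, superset, subset, disjointness and exhaustiveness. We treat DNF formulas, regular expressions, nondeterministic finite automata and context-free grammars, over strings of a given length. Each of these classes is learnable in polynomial time with an NP-hard oracle $O$ if and only if $\Sigma_2^p\subseteq \mathrm P^O$. Hence no combination of the queries learns any of them in polynomial time unless the polynomial hierarchy collapses, although polynomially many subset and superset queries suffice. The lower bound follows from a gap theorem: it is $\Sigma_2^p$-hard to distinguish circuits that have polynomial-size DNF formulas from circuits that require grammars of size $2^{n^\varepsilon}$. We also decide unconditionally, for every combination of the queries and their weak versions, whether DNF formulas are polynomial-query learnable.

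## 1 Introduction

Discovering a rule by experiments has two costs. The experiments must be performed, and they must first be chosen. Knowing that a few experiments suffice is of little use if no feasible computation can find them.

Angluin's model of exact learning [2] formalizes experiments as six types of queries. The first cost is well understood. Hayashi, Matsumoto, Shinohara and Takeda [10] characterized polynomial-query learnability for every combination of these queries by the existence of good queries. They closed by asking about the second cost. For membership and equivalence queries, Hellerstein et al. [11] had shown that a $\Sigma_4^p$ oracle turns polynomial-query learning of honest classes into polynomial-time learning, and Köbler and Lindner [13] had lowered the oracle to $\Sigma_2^p$.

The other queries are very powerful. Bshouty et al. [6] learned all circuits in randomized polynomial time with subset and superset queries, and learned DNF formulas with hypotheses of depth three. Balcázar, Castro and Guijarro [5] showed that polynomially many subset and superset queries suffice for DNF even when the hypotheses are DNF formulas. Köbler and Lindner [14] deduced a polynomial-time learner with a $\Sigma_3^p$ oracle. They also showed that their general theorem, which ranges over all classes and query types, is optimal unless the hierarchy collapses. To our knowledge, it remained open whether DNF needs any oracle.

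The known hardness results [1, 3, 7] do not answer this question. Their reductions play the teacher efficiently, whereas a subset or superset query can be coNP-hard to answer. Umans [19] proved that approximating the minimum size of a given DNF formula is $\Sigma_2^p$-hard. However, his gap is polynomial, and a learner may exceed the minimum size by any polynomial.

In this paper, we show that $\Sigma_2^p$ is exactly what is needed, for DNF formulas and also for regular expressions, nondeterministic automata and context-free grammars (Theorem 3). Necessity comes from an exponential gap (Theorem 2). Sufficiency is deterministic, and improves the oracle of [14] by one level. We also show that superset queries cannot be replaced by the five other types together (Theorem 4).

The lower bound rests on two intuitions. The first is that a DNF formula can accept every incorrect record of a computation, since some local check fails. Only the correct records then matter. If the computation is secret-shared, a hypothesis gains almost nothing by inspecting them.

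The second is that a small grammar cannot remember much between different parts of a word. If it accepts many sparse matrices, then it accepts mixtures of them with very few zero columns. A DNF formula avoids the forbidden mixtures if it knows a small set of columns that are never all zero in them. We make such a set encode the witness of a $\Sigma_2^p$ statement.

Several tools are adapted from earlier work. Absorbing invalid encodings into a formula resembles the use of signatures in [3]. Our secret sharing is a simple relative of private circuits [12], built from Tseitin's parity constraints [18]. Lemma 3 is a many-piece form of the interchange lemma [16] and of the rectangle covers in [15]. Lemma 4 is a form of the lifting argument of Göös et al. [8]. Encoding a witness by its neighborhood in an expanding graph is due to Umans [19].

## 2 Preliminaries

Let $\Sigma=\{0,1\}$ and $[n]=\{1,\dots,n\}$. As in [10], a *concept* is a subset of $\Sigma^n$. Representations are binary strings that include $n$ in unary. The *size* of a concept is the length of its shortest representation, and $\mathcal C_{m,n}$ is the set of concepts of $\mathcal C$ over $\Sigma^n$ of size at most $m$.

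We write DNF, REG, NFA and CFG for our four classes. An expression, automaton or grammar represents the words of length $n$ in its language. The *grammar size* $\mathrm{gs}(c)$ of $c\subseteq\Sigma^n$ is the least number of nonterminals of a grammar $G$ in Chomsky normal form with $L(G)\cap\Sigma^n=c$.

**Definition 1.** *A class $\mathcal C$ is* admissible *if the following hold.*

1. *Representations can be recognized and evaluated in polynomial time.*
2. *One can compute in polynomial time a representation of a given DNF formula, of the union of a list of representations, and of $h\cap u\Sigma^{n-|u|}$ for a representation $h$ and a word $u$.*
3. *The grammar size of a concept is bounded by a polynomial in its size.*

All four classes are admissible by standard constructions. For the last operation in (2) on regular expressions, use partial derivatives [4].

Let $c^*$ be the target. A membership query (MEM) asks whether a word is in $c^*$. Every other query presents a representation $h$ from $\mathcal C$ and asks whether the set in Table 1 is empty. If it is not, the teacher returns an arbitrary element of it as a *counterexample*. The *weak* versions, written with the prefix w, return only "No". Thus there are eleven types, and $\mathcal Q$ denotes a set of types.

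**Table 1.** The set tested by each query.

| EQU | SUP | SUB | DIS | EXH |
|---|---|---|---|---|
| $h\,\triangle\, c^*$ | $c^*\setminus h$ | $h\setminus c^*$ | $h\cap c^*$ | $\Sigma^n\setminus(h\cup c^*)$ |

**Definition 2.** *A* learner *for $\mathcal C$ using $\mathcal Q$ is a deterministic algorithm that receives $n$, asks queries of types in $\mathcal Q$, and outputs a representation of $c^*$ in $\mathcal C$. Let $m$ be the size of $c^*$. The class is* polynomial-query learnable *if some learner has total length of queries and answers polynomial in $m$ and $n$. It is* polynomial-time learnable using $\mathcal Q$ and $O$ *if some learner with an oracle for the language $O$ runs in time polynomial in $m$ and $n$.*

We use two published results.

**Fact 1 ([13]).** *Boolean circuits are learnable in deterministic polynomial time with equivalence queries and an oracle in $\Sigma_2^p$.*

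**Fact 2 (Guruswami, Umans and Vadhan [9]).** *For $2\le T\le 2^d$, there is a bipartite graph with left side $\Sigma^d$, left degree $D=O((d\log T)^2)$ and at most $D^2T^2$ right vertices, in which every set $X$ of at most $T$ left vertices has at least $D|X|/2$ neighbors. The neighbors of a left vertex are computable in time polynomial in $d$.*

## 3 Masked Concepts

We first record a computation among $K$ parties, so that any single party can turn it into any other accepting computation. A circuit $C(x,y)$ *accepts* $x$ if $C(x,y)=1$ for some $y$.

**Lemma 1.** *Given $C(x,y)$ with $x\in\Sigma^N$, and $K\ge2$, one can construct in time polynomial in $|C|$ and $K$ a conjunction $\Psi(x,\omega)$ with the following properties. It has $V$ auxiliary variables $\omega$, called* wires, *and at most $2V$ constraints, each on at most seven variables. The wires are partitioned into sets $\Pi_1,\dots,\Pi_K,\Lambda_1,\dots,\Lambda_N$, and:*

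1. *$C$ accepts $x$ if and only if $\Psi(x,\omega)$ holds for some $\omega$.*
2. *Suppose that $\Psi(x,\omega)$ holds, $C$ accepts $x'$, and $i\in[K]$. Then $\Psi(x',\omega')$ holds for some $\omega'$ that differs from $\omega$ only in $\Pi_i$ and in the sets $\Lambda_e$ with $x_e\ne x'_e$.*
3. *For each $e\in[N]$, two wires $\lambda_e,\lambda'_e\in\Lambda_e$ are constrained to equal $x_e$.*

*Proof.* Write $C$ with NAND gates. Introduce a variable $v_e\in\mathbb F_2$ for each input and gate, with $v_1,\dots,v_N$ standing for $x$. A gate $e$ with inputs $a,b$ gives the equation
$$v_av_b+v_e=1 .$$
The output $o$ is forced to be 1 by an equation $v_ov_b+v_o=1$ of the same form, with $v_b$ a new variable.

Replace each $v_e$ by wires $v_{e,i}\in\Pi_i$ for $i\in[K]$, and put $\bar v_e=\sum_i v_{e,i}$. For each equation, take a $K\times K$ grid graph with a wire on every edge. The horizontal edges of row $i$ and the vertical edges of column $i$ belong to $\Pi_i$. At vertex $(i,j)$, require the sum of the incident wires to equal the *charge*
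$$v_{a,i}v_{b,j}+[i=j]\,v_{e,i}+[i=j=1],$$
where brackets denote truth values. In a connected graph, prescribed vertex sums over $\mathbb F_2$ are realizable exactly when their total is zero. Here the total is $\bar v_a\bar v_b+\bar v_e+1$. So the grid can be satisfied exactly when $\bar v$ satisfies the equation.

For $e\in[N]$, let $\Lambda_e$ consist of wires $\lambda_{e,1},\dots,\lambda_{e,K},\lambda'_e$, with constraints
$$\lambda_{e,1}=v_{e,1},\qquad \lambda_{e,i}=\lambda_{e,i-1}+v_{e,i}\ \ (i\ge2),\qquad \lambda_{e,K}=x_e,\qquad \lambda'_e=x_e .$$
This gives (1), and (3) with $\lambda_e=\lambda_{e,K}$.

For (2), take a solution $v'$ of the equations for $x'$, and add $\bar v_e+v'_e$ to $v_{e,i}$ for every $e$. In each grid, the charges change only in row $i$ and column $i$, and their total change is zero. The edges in $\Pi_i$ form a connected graph on exactly these vertices, so changing only those edges restores the grid constraints. Finally, recompute each $\Lambda_e$. It is unchanged if $x_e=x'_e$. □

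We now define the hard concepts. The data are integers $k\ge2$ and $M\ge k^9$, and a circuit accepting a family $\mathcal F$ of subsets of $\mathbb Z_M$, each of size at most $k^8$.

Put $r=k^2$, and regard $x\in\Sigma^{rM}$ as a matrix with $r$ rows and with columns indexed by $\mathbb Z_M$. Let $W(x)$ be the set of its all-zero columns. We call $x$ *sparse* if it has fewer than $M/k$ nonzero columns. In that case $|W(x)|>k^8$. Let $\Psi$ be given by Lemma 1, with $K=k^4$, for the condition
$$x\text{ is sparse, or } W(x)\in\mathcal F .$$

Put $\ell=\lceil\log_2(16V^2)\rceil$ and $\Gamma=\mathbb F_2\times\mathbb F_2^\ell$. We encode each wire $v$ by 30 *symbols* $z_{v,a}=(s_{v,a},\gamma_{v,a})\in\Gamma$, where $a\in[30]$ is the *color* of the symbol. The encoded value is
$$\omega_v(z)=\sum_a s_{v,a}+\sum_{a<b}\langle\gamma_{v,a},\gamma_{v,b}\rangle\in\mathbb F_2 .$$

Divide the wires into two *groups*: the wires $\lambda'_e$, and all the others. A word $w=xz$ consists of the following consecutive *blocks*:

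- the $r$ rows of $x$;
- 30 blocks holding the symbols of the first group, one block for each color;
- 30 such blocks for the second group.

Its length is $n=rM+30V(\ell+1)$. It is *valid* if $\Psi(x,\omega(z))$ holds.

**Definition 3.** *The* masked concept *of $\mathcal F$ is*
$$f=\{xz : xz\text{ is invalid, or }x\text{ is sparse}\}.$$
*For $Y\subseteq\mathbb Z_M$ with $|Y|\le k$, let*
$$f_Y=\{xz : xz\text{ is invalid, or }Y+j\subseteq W(x)\text{ for some }j\in\mathbb Z_M\}.$$

A circuit for $f$ can be constructed in time polynomial in $M$ and the size of the circuit for $\mathcal F$.

**Lemma 2.** *The concept $f_Y$ has a DNF formula of length $n^{O(1)}$, and $f\subseteq f_Y$. If no member of $\mathcal F$ contains a shift $Y+j$, then $f=f_Y$.*

*Proof.* Each constraint of $\Psi$ depends on $O(\log n)$ bits of the word, so its failure has a DNF formula of polynomial length. Each condition $Y+j\subseteq W(x)$ is a single term.

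A nonzero column lies in at most $k$ of the $M$ shifts of $Y$. If $x$ is sparse, some shift therefore avoids all nonzero columns. Thus $f\subseteq f_Y$. A word in $f_Y\setminus f$ is valid and its matrix is not sparse. Its set $W(x)$ is then a member of $\mathcal F$ that contains a shift of $Y$. □

## 4 Boxes

We show that the masked concept has no small grammar when $\mathcal F$ is as large as possible. Suppose that the positions $1,\dots,n$ are divided into $q\ge2$ consecutive nonempty blocks.

**Definition 4.** *Take a simple graph on the blocks in which any $q'$ blocks span at most $2q'$ edges. Partition the positions into possibly empty* pieces, *one for each edge, each contained in the two blocks of its edge. A* box *is a set $R=\prod_\pi R_\pi\subseteq\Sigma^n$, where $\pi$ ranges over such pieces and $R_\pi\subseteq\Sigma^\pi$.*

**Lemma 3.** *If $\mathrm{gs}(c)\le S$, then $c$ is a union of at most $(Sn^2+1)^{2q}$ boxes.*

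*Proof.* Consider a parse tree of a word in $c$. Label each node by the pair $(i,j)$ of the first and last blocks met by its yield. Call it a *cut node* if $i<j$ and it is either the root or labeled differently from its parent.

All nodes with a given label $(i,j)$, $i<j$, span the boundary after block $i$. They form a path, so exactly one of them is a cut node. Since yields are nested or disjoint, no two labels satisfy $i<i'<j<j'$. Thus the labels of cut nodes form an outerplanar graph on the blocks, and any $q'$ blocks span at most $2q'$ edges.

Assign each position to its lowest ancestor that is a cut node, say with label $(i,j)$. On the path down to the position, consider the first node with a different label. It is a left or right child of a node labeled $(i,j)$, and it is not a cut node. Its label is therefore $(i,i)$ or $(j,j)$. So the position lies in block $i$ or block $j$, and the assignment defines pieces.

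The *type* of the tree is the set of pairs (nonterminal, interval of positions) of its cut nodes. There are at most $(Sn^2+1)^{2q}$ types, and the type determines the pieces. For one type, let $R_\pi$ be the set of restrictions to $\pi$ of the words having a tree of that type. Cutting such a tree at its cut nodes gives one fragment for each piece. Fragments from different trees of the same type fit together into a parse tree. Hence $\prod_\pi R_\pi\subseteq c$, and these boxes cover $c$. □

**Lemma 4.** *For $v\in[V]$, let $g_v:\Gamma\times\Gamma\to\mathbb F_2$. Suppose that the matrix $(-1)^{g_v}$ has zero row and column sums and spectral norm at most $|\Gamma|/(4V)$. Put $g(\alpha,\beta)=(g_v(\alpha_v,\beta_v))_v$. Let $A,B\subseteq\Gamma^V$, and suppose that $A\times B$ contains at least a $2^{-t}$ fraction of $g^{-1}(\omega)$. Then there is $I\subseteq[V]$ with $|I|\le t$ such that $g(A\times B)$ contains every $\omega'$ that agrees with $\omega$ on $I$.*

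*Proof.* Draw $(\alpha,\beta)$ uniformly from $g^{-1}(\omega)$. The pairs $(\alpha_v,\beta_v)$ are independent, and each $\alpha_v$ and each $\beta_v$ is uniform. Choose a set $I$ and a possible value $\eta$ of $(\alpha_I,\beta_I)$ that maximize
$$2^{-|I|}\Pr[A\times B\mid\eta].$$
Comparison with $I=\emptyset$ gives $|I|\le t$.

Let $\rho$ be the distribution conditioned on $\eta$ and $A\times B$. Let $U$ be disjoint from $I$, and let $\eta'$ be a possible value of $(\alpha_U,\beta_U)$. By maximality,
$$\rho(\eta')=\Pr[\eta']\,\frac{\Pr[A\times B\mid\eta,\eta']}{\Pr[A\times B\mid\eta]}\le2^{|U|}\Pr[\eta'].$$
Under $\rho$, every value of $\alpha_U$ thus has probability at most $(2/|\Gamma|)^{|U|}$. Its vector of probabilities has Euclidean norm at most $(2/|\Gamma|)^{|U|/2}$. The same holds for $\beta_U$.

Now draw $\alpha'$ and $\beta'$ *independently* from the two marginals of $\rho$. Then $(\alpha',\beta')\in A\times B$, and $g(\alpha',\beta')$ agrees with $\omega$ on $I$. Spectral norms multiply under tensor products, so for $U$ disjoint from $I$,
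$$\Bigl|\mathbb E\,(-1)^{\sum_{v\in U}g_v(\alpha'_v,\beta'_v)}\Bigr|\le\Bigl(\frac2{|\Gamma|}\Bigr)^{|U|}\Bigl(\frac{|\Gamma|}{4V}\Bigr)^{|U|}=(2V)^{-|U|}.$$
The sum over nonempty $U$ is at most $e^{1/2}-1<1$. By Fourier inversion, every pattern outside $I$ has positive probability. □

**Theorem 1.** *Let $k$ be sufficiently large and $n\le2^{k/100}$. If $\mathcal F$ consists of all subsets of $\mathbb Z_M$ of size at most $k^8$, then its masked concept satisfies $\mathrm{gs}(f)>2^k$.*

*Proof.* Suppose that $\mathrm{gs}(f)\le2^k$. By Lemma 3 with $q=r+60$, the concept $f$ is a union of at most $2^{3k^3-1}$ boxes. We find a word outside $f$ in one of them.

*Choice of a box.* Put $p=1/(2k)$. Let $\nu$ be the distribution on $\Sigma^M$ whose bits are independently 1 with probability $p$. Let $x(\xi)$ be the matrix whose rows all equal $\xi$. If it is sparse, fix $\omega^\xi$ satisfying $\Psi(x(\xi),\omega^\xi)$. Otherwise put $\omega^\xi=0$.

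Draw $\xi$ from $\nu$, draw $z$ uniformly subject to $\omega(z)=\omega^\xi$, and put $w=x(\xi)z$. The symbols of any one color are uniform and independent of $\xi$, since the bits $s_{v,a}$ of another color can absorb the conditions. By Markov's inequality, $x(\xi)$ is sparse with probability at least $1/2$, and then $w\in f$. Hence some box $R\subseteq f$ satisfies
$$\Pr[x(\xi)\text{ is sparse and }w\in R]\ge2^{-3k^3}.\tag{1}$$

*Choice of two colors.* The graph of $R$ has at most $2q\le3r$ edges. So at least 19 colors each have at most $r/4$ edges from their blocks to the rows. These colors form at least 171 pairs, while the 60 colored blocks span at most 120 edges. We can therefore choose two of them, $a$ and $b$, such that no piece meets both colors.

Call a piece *free* if it meets a row and meets neither color $a$ nor color $b$. At least $r/2$ rows are entirely covered by free pieces. Since a piece meets at most two rows, every column meets at least $r/4$ free pieces.

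*Choice of a word.* Put $t=4k^3$. For a free piece $\pi$ and $J\subseteq\mathbb Z_M$, define
$$X_{\pi,J}=\{\xi' : \xi'_J=\xi_J,\text{ and the restriction of }x(\xi')z\text{ to }\pi\text{ lies in }R_\pi\}.$$
Consider two properties of $(\xi,z)$.

- (i) Conditioned on $\xi$ and on all symbols of colors other than $a,b$, the probability of $w\in R$ is at least $2^{-t}$.
- (ii) We have $\nu(X_{\pi,J})\ge2^{-k^4}$ for every free $\pi$ and every $J$ with $|J|\le t$.

The probability that $w\in R$ and (i) fails is at most $2^{-t}$.

For (ii), fix $\pi$ and condition on the part of $z$ inside $\pi$. This part has at most one color, so $\xi$ still has distribution $\nu$. The set $X_{\pi,J}$ now depends only on the pair $(J,\xi_J)$, for which there are at most $(2M+1)^t$ choices. If $w\in R$, then $\xi\in X_{\pi,J}$. So the probability that $w\in R$ and (ii) fails is at most
$$3r\,(2M+1)^t\,2^{-k^4}\le2^{-k^4/2}.$$

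By (1), we can fix a word $w=xz\in R$, with $x=x(\xi)$ sparse, for which (i) and (ii) hold.

*Freeing the wires.* Let $A$ be the set of $\alpha\in\Gamma^V$ such that substituting $\alpha$ for the symbols of color $a$ keeps $w$ in $R$. Define $B$ likewise for color $b$. No piece meets both colors, so substituting both $\alpha$ and $\beta$ keeps $w$ in $R$ exactly when $(\alpha,\beta)\in A\times B$.

With the other colors fixed, the value of wire $v$ has the form
$$g_v((s,\gamma),(s',\gamma'))=s+s'+\langle\gamma,\gamma'\rangle+\langle\gamma+\gamma',\gamma^*\rangle+s^*$$
for constants $\gamma^*,s^*$ depending on $v$. Its sign matrix has zero row and column sums. Up to signs of rows and columns, it is the Hadamard matrix of order $2^\ell$ with every row and column repeated twice. Its norm is $2\cdot2^{\ell/2}\le|\Gamma|/(4V)$.

By (i), Lemma 4 applies to $\omega^\xi$ and gives a set $I$ of at most $t$ wires. Since $t<K$, some $\Pi_i$ is disjoint from $I$. Let $J$ be the set of columns that contain an entry $e$ with $\Lambda_e\cap I\ne\emptyset$. Then $|J|\le t$.

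*Mixing the matrices.* Independently for each free piece $\pi$, draw $\xi^\pi$ from $\nu$ conditioned on $X_{\pi,J}$. Form $x'$ from $x$ by using the entries of $x(\xi^\pi)$ inside each free piece $\pi$. Then $x'z\in R$, and $x'$ agrees with $x$ on the columns in $J$.

Call a column $u$ *weak* for $\pi$ if $\Pr[\xi^\pi_u=1]<p/2$. By (ii), the relative entropy of $\xi^\pi$ with respect to $\nu$ is at most $k^4$ nats. Since $\nu$ is a product distribution, this bounds the sum of the relative entropies of the individual bits. The inequality $\mathrm{KL}(p'\|p)\ge(p-p')^2/(2p)$ for $p'\le p$ shows that a weak column contributes at least $1/(16k)$. So at most $16k^5$ columns are weak for $\pi$, and at most $48k^7\le k^8$ are weak for some free piece.

Every other column is all zero in $x'$ with probability at most
$$(1-p/2)^{r/4}\le e^{-k/16}<1/M .$$
Hence we can fix $x'$ with $|W(x')|\le k^8$. Thus $W(x')\in\mathcal F$, and $x'$ is not sparse.

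*The contradiction.* Apply Lemma 1(2) with the party $i$ chosen above. It gives $\omega'$ satisfying $\Psi(x',\omega')$, which agrees with $\omega^\xi$ on $I$ by the choice of $i$ and $J$. By Lemma 4, some $(\alpha,\beta)\in A\times B$ encodes $\omega'$. Let $z'$ result from substituting this pair into $z$.

The changes to the matrix, to color $a$ and to color $b$ affect disjoint sets of pieces. Therefore $x'z'\in R\subseteq f$. But $x'z'$ is valid and $x'$ is not sparse, so $x'z'\notin f$. □

## 5 Necessary and Sufficient Oracles

We encode the witnesses of a $\Sigma_2^p$ statement as sets of columns.

**Lemma 5.** *Let $d$ be sufficiently large and $k=d^4$. There are $M$ with $k^9\le M\le d^{O(1)}$, and sets $E(y)\subseteq\mathbb Z_M$ of size at most $k$ for $y\in\Sigma^d$, with the following property. Given $W\subseteq\mathbb Z_M$ with $|W|\le k^8$, one can list all $y$ with $E(y)\subseteq W$ in time polynomial in $d$.*

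*Proof.* Use Fact 2 with $T=2k^8+1$. Any $T$ left vertices have more than $k^8$ neighbors. So a set of at most $k^8$ right vertices contains the neighborhoods of fewer than $T$ left vertices. Put
$$E(y)=\{(i,u): i\in[d],\ u\text{ is a neighbor of }y_1\cdots y_i0^{d-i}\},$$
and number the possible pairs inside $\mathbb Z_M$, where $M=\max(k^9,dD^2T^2)$. We have $|E(y)|\le dD\le k$.

To compute the list, extend prefixes one bit at a time. Keep a prefix of length $i$ only if all its pairs $(i,u)$ lie in $W$. Fewer than $T$ prefixes survive at each length. □

**Theorem 2.** *There are constants $C,\varepsilon>0$ and a polynomial-time algorithm that maps a quantified boolean sentence $\Phi=\exists y\,\forall y'\,\varphi(y,y')$ to a circuit for a concept $f\subseteq\Sigma^n$, with $n\ge|\Phi|$, such that:*

1. *if $\Phi$ is true, then $f$ has a DNF formula of length at most $n^C$;*
2. *if $\Phi$ is false, then $\mathrm{gs}(f)>2^{n^\varepsilon}$.*

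*Proof.* Let $d$ be the maximum of $|\Phi|$ and a large constant, and pad $y$ to length $d$. Take $k,M,E$ from Lemma 5. Let $\mathcal F$ consist of the sets $W$ with $|W|\le k^8$ such that
$$\text{for all }j\in\mathbb Z_M\text{ and all }y\text{ with }E(y)+j\subseteq W,\text{ there is }y'\text{ with }\neg\varphi(y,y').$$
Applying Lemma 5 to each $W-j$ lists the relevant $y$ in polynomial time. A witness for $W\in\mathcal F$ supplies one $y'$ for each of them. So a circuit accepting $\mathcal F$ can be constructed in polynomial time.

Output a circuit for the masked concept $f$ of $\mathcal F$. Since $n=d^{O(1)}$, we have $n\le2^{k/100}$, and $k\ge n^\varepsilon$ for a constant $\varepsilon>0$.

If $\Phi$ is true with witness $y$, then no member of $\mathcal F$ contains a shift of $E(y)$. Lemma 2 gives $f=f_{E(y)}$, and (1) follows. If $\Phi$ is false, then $\mathcal F$ contains every set of size at most $k^8$, and Theorem 1 gives (2). □

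For the matching learner, we need small test sets chosen deterministically. We use Sipser's hashing technique [17], in the spirit of [13].

**Lemma 6.** *Let $\mathcal C$ be admissible. Given $m$ and circuits for $f,U\subseteq\Sigma^n$, one can compute a set $\mathrm{Net}(U)\subseteq U$ with the following property, using a $\Sigma_2^p$ oracle and time polynomial in $m$, $n$ and the circuit sizes. Every $h\in\mathcal C_{m,n}$ that agrees with $f$ on $\mathrm{Net}(U)$ differs from $f$ on at most $|U|/(2n+2)$ points of $U$.*

*Proof.* Put $D_h=(h\triangle f)\cap U$, $t=m+n+2$ and $\delta=1/(4t(2n+2))$. If $|U|<1/\delta$, list $U$ using the oracle and return it. Assume now that $\delta|U|\ge1$.

A tuple $H$ of $t$ linear maps $\mathbb F_2^n\to\mathbb F_2^b$ *isolates* a set $D$ if, for each $w\in D$, one of the maps separates $w$ from all other points of $D$. This implies $|D|\le t2^b$. Conversely, if $|D|\le2^{b-1}$, a random tuple fails to isolate $D$ with probability at most $2^{n-t}$. Since $|\mathcal C_{m,n}|<2^{m+1}$, a single tuple isolates all the sets $D_h$ of size at most $2^{b-1}$.

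Call $b\ge1$ *feasible* if there are a set $P\subseteq U$ of at most $(m+1)/\delta$ points and a tuple $H$ that isolates every $D_h$ disjoint from $P$. This is a $\Sigma_2^p$ predicate, because a failure is witnessed by $h$, a point of $D_h$, and $t$ colliding points.

A random sample of $(m+1)/\delta$ points of $U$ misses some $D_h$ of size greater than $\delta|U|$ with probability at most $2^{m+1}e^{-(m+1)}<1$. Hence the integer $b$ with $\delta|U|\le2^{b-1}<2\delta|U|$ is feasible.

Find the least feasible $b$, and a witness $(P,H)$ by prefix search. Return $P$. Every $D_h$ disjoint from $P$ has size at most $t2^b\le4t\delta|U|=|U|/(2n+2)$. □

**Definition 5.** *A set $\mathcal Q$ is* two-sided *if it contains SUP or wSUP, and also contains EQU, SUB or wSUB. For the class DNF, we allow EXH and wEXH in the second list as well.*

**Theorem 3.** *Let $\mathcal C$ be admissible, let $\mathcal Q$ be two-sided, and let $\mathrm{NP}\subseteq\mathrm P^O$. Then $\mathcal C$ is polynomial-time learnable using $\mathcal Q$ and $O$ if and only if $\Sigma_2^p\subseteq\mathrm P^O$. The only if part holds for every $\mathcal Q$, even when queries may present arbitrary circuits.*

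*Proof.* (only if part) Given $\Phi$, compute $f$ by Theorem 2. If $\Phi$ is true, then $f$ has polynomial size in $\mathcal C$, so the learner identifies it within a known polynomial number of steps. Run the learner for that many steps, answering according to $f$. Each set in Table 1 has a polynomial-size circuit, so an NP oracle decides its emptiness and finds a counterexample.

Accept if the learner outputs a representation of $f$, which the NP oracle can check. We accept every true $\Phi$. If $\Phi$ is false and sufficiently long, then no representation of polynomial length equals $f$, by Definition 1(3). Thus a $\Sigma_2^p$-complete problem is in $\mathrm P^O$.

(if part) We first simulate the queries that we need.

- A counterexample to $c^*\subseteq h$ with prefix $u$ exists exactly when $c^*\not\subseteq h\cup(\Sigma^n\setminus u\Sigma^{n-|u|})$. So wSUP simulates SUP by prefix search.
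- Likewise, wSUB simulates SUB through the hypotheses $h\cap u\Sigma^{n-|u|}$.
- A superset query on $\Sigma^n\setminus\{w\}$ decides whether $w\in c^*$.
- When $c^*\subseteq g$, an equivalence query on $g$ is a subset query on $g$. These are the only subset queries in Fig. 1.
- For DNF, a term $\tau$ is contained in $c^*$ exactly when $\neg\tau\cup c^*=\Sigma^n$. So wEXH simulates wSUB, term by term.

```
Procedure TEST(f : circuit, m : positive integer)
begin
  g := Σ^n;
  repeat
    ask whether g ⊆ c*; if "Yes" then output g and terminate;
    if the counterexample lies in f then return it;
    P⁻ := Net(g \ f);
    if some w in P⁻ lies in c* then return w;
    g' := ∅;
    while f ⊄ g' do
      P⁺ := Net(f \ g');
      if some w in P⁺ lies outside c* then return w;
      find h in C_{m,n} with P⁺ ⊆ h ⊆ g \ P⁻;              (*)
      if there is none then return "fail";
      g' := g' ∪ h
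    endwhile;
    ask whether c* ⊆ g'; if not then return the counterexample;
    g := g'
  forever
end.
```

**Fig. 1.** Simulating an equivalence query on a circuit $f$.

The procedure TEST maintains $c^*\subseteq g$, so any output $g$ equals $c^*$. Every returned word lies in $f\triangle c^*$. For the last return, this holds because $f\subseteq g'$. Step (\*) is a search with a $\Sigma_2^p$ oracle. It cannot fail when $m$ is at least the size of $c^*$, since $h=c^*$ is then a solution.

We bound the running time. The concept $h$ agrees with $f$ on $P^+$. By Lemma 6, each inner iteration at least halves $|f\setminus g'|$. So there are at most $n+1$ inner iterations, and $g'$ has length polynomial in $m$ and $n$.

Each $h$ also agrees with $f$ on $P^-$ and lies in $g$. Therefore $|h\setminus f|\le|g\setminus f|/(2n+2)$, and
$$|g'\setminus f|\le|g\setminus f|/2 .$$
After $n+1$ outer iterations we have $g\subseteq f$, and the next iteration stops in its first two lines.

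Now run the circuit learner of Fact 1 on $c^*$, which has a circuit of size polynomial in $n$ and its size in $\mathcal C$. Treat the final output of that learner as one more equivalence query. For each query $f$, call TEST with $m=1,2,4,\dots$ until it does not fail. Either we obtain a representation of $c^*$ in $\mathcal C$, or we obtain a correct counterexample and continue. When $f=c^*$, only the first outcome is possible. The total time is polynomial, and $O$ simulates the $\Sigma_2^p$ oracle. □

Taking $O=\mathrm{SAT}$ gives the following.

**Corollary 1.** *If DNF, REG, NFA or CFG is polynomial-time learnable with any combination of the eleven query types, even with an NP oracle, then $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$.*

For a bounded-error randomized learner, the same simulation gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, which also collapses the hierarchy.

It is known that queries can simulate an NP oracle [6]. This gives an equivalence that mentions no oracle for the learner.

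**Corollary 2.** *Suppose that queries may mention extra variables, on which the target does not depend. Then DNF is polynomial-time learnable with subset and superset queries if and only if $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$.*

*Proof.* The simulation in the only if part is unaffected by extra variables. Conversely, first ask whether $c^*\subseteq\emptyset$, and stop if so. Otherwise, a DNF formula on fresh variables contains $c^*$ exactly when it is a tautology. This supplies an oracle for SAT, and Theorem 3 applies. □

## 6 Combinations of Queries

Since a $\Sigma_2^p$ oracle is computable, Theorem 3 shows that a two-sided $\mathcal Q$ suffices for polynomial-query learning. We now prove an unconditional converse. As in [10], we exhibit candidate targets for which no available query is good.

**Theorem 4.** *Let $\mathcal C$ be admissible. If $\mathcal C$ is polynomial-query learnable using $\mathcal Q$, then*

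1. *$\mathcal Q$ contains EQU, SUB, wSUB, EXH or wEXH, and*
2. *$\mathcal Q$ contains SUP or wSUP.*

*Proof.* Suppose that (1) fails, and consider the targets $\Sigma^n\setminus\{w\}$. Answer "No" to wEQU, and answer all other queries as if the target were $\Sigma^n$. Each answer is wrong for at most one target, so $2^n-1$ queries are necessary.

Suppose that (2) fails. Let $k$ be large, let $M=k^9$, and let $f$ be the masked concept of the family of all sets of size at most $k^8$. Then $n=k^{O(1)}$. Let $Y$ be the set of $k$ independent uniform samples from $\mathbb Z_M$. The target $f_Y$ has polynomial size by Lemma 2. For every $xz\notin f$, we have $|W(x)|\le M/k$, and so
$$\Pr[\,W(x)\text{ contains a shift of }Y\,]\le\eta:=Mk^{-k}.\tag{2}$$

We claim that if $\mathrm{gs}(h)\le2^k$ and $h\cap f=\emptyset$, then the words of $h$ contain at most $(2^kn^2+1)^6$ different matrices. Apply Lemma 3 with three blocks: the matrix, the first group and the second group. Let $xz$ and $x'z'$ lie in one box, and let $\pi$ be the piece containing an entry $e$ of the matrix. Copy the contents of $\pi$ from the second word into the first. The result lies in $h$, so it is valid, as is $xz$. The piece $\pi$ misses one of the two groups, and that group contains a wire constrained to equal entry $e$. Hence $x_e=x'_e$. Each box therefore contains only one matrix, which proves the claim.

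Answer the queries as if the target were $f$. Consider a membership query, or a query with $\mathrm{gs}(h)\le2^k$.

- A membership answer or a counterexample remains correct for $f_Y$ unless the word lies in $f_Y\setminus f$. This has probability at most $\eta$. The same bound covers a weak "No".
- "Yes" to a subset or exhaustiveness query remains correct, since $f\subseteq f_Y$.
- "Yes" to an equivalence query never occurs, by Theorem 1.
- "Yes" to a disjointness query is wrong with probability at most $(2^kn^2+1)^6\eta\le2^{-2k}$, by the claim and (2).

Thus, with probability at least $1-2^{-k}$, the first $2^k$ such answers are all correct for $f_Y$.

Suppose that the learner halts after at most $2^k$ such queries and outputs $h$. We always have $f_Y\supsetneq f$, because $f_Y$ has a small grammar. So $f_Y=h$ requires a fixed word of $h\setminus f$ to lie in $f_Y$, which has probability at most $\eta$. The learner then errs on some target.

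Consequently, on some $f_Y$, a correct learner asks more than $2^k$ queries or presents a hypothesis of grammar size greater than $2^k$. Its query complexity is $2^{\Omega(k)}$, which is not polynomial. □

For DNF, Theorems 3 and 4 settle all $2^{11}$ combinations.

**Corollary 3.** *DNF is polynomial-query learnable using $\mathcal Q$ if and only if $\mathcal Q$ is two-sided. When $\mathrm{NP}\subseteq\mathrm P^O$, it is polynomial-time learnable using $\mathcal Q$ and $O$ if and only if $\mathcal Q$ is two-sided and $\Sigma_2^p\subseteq\mathrm P^O$.*

## 7 Conclusion

For DNF formulas, regular expressions, nondeterministic automata and context-free grammars, Angluin's queries provide enough information for exact learning. Relative to an NP oracle, using that information is exactly as hard as $\Sigma_2^p$. The difficulty lies in producing the representation, since the lower bound allows arbitrary circuits in the queries.

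Two questions remain. First, for REG, NFA and CFG, we have not determined whether polynomially many superset and exhaustiveness queries suffice. Corollary 1 does exclude polynomial time in this case, unless the hierarchy collapses. Second, our concepts consist of words of one length. For unrestricted languages, an exhaustiveness query can be PSPACE-hard or undecidable, and a learner may be able to exploit the additional power of such a teacher.
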